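# LONG-HORIZON CONTROL CANNOT BE SKETCHED: NEAR-TIGHT MEMORY BOUNDS FOR OPTIMAL VALUES AND FEW-EPISODE MEAN-FIELD EQUILIBRIA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A finite-horizon mean-field game (MFG) with $S$ states, $A$ actions and horizon $T$ has a time-dependent transition model with $S^2AT$ entries. Policy evaluation does not need this model: state-wise traces evaluate a policy as the population moves forward, and a few samples per row suffice to evaluate any fixed policy afterwards. We prove that best responses admit no comparable saving, even at constant accuracy and without interaction between agents. Fix $\delta\in(0,1)$, and let $S$ be large, $A\ge2$, $T\ge S^C$ and $\log_2(AT)\le S^{1/C}$, where $C$ depends only on $\delta$. First, any randomized summary of the model that estimates the optimal value of a single $[0,1]$-valued terminal reward within $0.49$ needs $S^{2-\delta}AT$ bits. Second, consider a learner that observes $p\le S^{1/11}$ forward episodes of at most $2^{\sqrt T}$ agents. It needs $S^{2-\delta}AT/p^{11}$ bits to find even the first decision of a $0.2$-Nash equilibrium. In this range, on games whose transition probabilities are at least $1/(100ST)$, one episode suffices with memory for the model, while the number needed with memory for a Q-table is polynomial in $S$. The proof builds a decision process that stores nearly one bit per transition probability and reads any chosen bit with a constant gap in optimal value.

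## 1 INTRODUCTION

Methods for finite-horizon MFGs usually alternate between evaluating a policy and improving it (Laurière et al., 2024). When the data come from a real population, all agents advance together, and a time step cannot be revisited until the next episode. Anonymous (2026) showed that evaluation is cheap in this setting. Their algorithm DoubleSWEET, which builds on expected traces (van Hasselt et al., 2021), fits a $d$-dimensional linear critic using $O(Sd+d^2)$ numbers. They report large savings over storing a time-dependent model, and their motivation is memory-efficient computation of equilibria.

Their guarantees concern evaluation only. An equilibrium also involves a best response, which dynamic programming computes backward in time. A general policy already has $ST$ entries, so the natural target is the memory of a Q-table, about $SAT$, instead of the $S^2AT$ of the model. This is the usual space-based meaning of "model-free" (Strehl et al., 2006; Jin et al., 2018).

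Earlier results leave this target open. Sampling sparsifies a model, but the number of samples per row that preserves optimal values grows polynomially with the horizon (Azar et al., 2013; Sidford et al., 2018). Low-memory planners return to a generative model whenever they need it (Jin et al., 2024). Value-equivalent models aim to keep only what planning uses (Grimm et al., 2020; Arumugam & Van Roy, 2022). On the negative side, the $S^2$ sample bounds for reward-free learning require accuracy on exponentially many rewards at once (Jin et al., 2020; Chen & Zhang, 2026). The separation of Sun et al. (2019) restricts access to states in a way that has no effect on tabular learners. We know of no earlier constant-accuracy memory bound for finite-horizon models that is polynomially larger than $SAT$.

We ask: **Can best responses, like policy values, be computed from substantially less than the time-dependent transition model?** For long horizons and few episodes, they cannot. Our contributions are as follows. The lower bounds assume that $S$ is large, $T\ge S^C$ and $\log_2(AT)\le S^{1/C}$, with $C=C(\delta)$.

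- **Capacity of optimal values.** There are $S^{2-\delta}AT$ fixed terminal rewards whose optimal values can be set independently, each to $1$ or to at most $0.01$, by choosing the model (Theorem 1).
- **Sketching.** Every summary that preserves optimal values within $0.49$ needs $S^{2-\delta}AT$ bits (Theorem 2). For the value of a fixed policy, $O(SAT\log S)$ bits suffice at every horizon.
- **Replay-free equilibria.** With $p\le S^{1/11}$ episodes and at most $2^{\sqrt T}$ agents, finding or certifying an equilibrium to accuracy $0.2$ needs $S^{2-\delta}AT/p^{11}$ bits (Theorem 3). This holds even if the learner is shown the exact kernel at each step.
- **Upper bounds.** If all transition probabilities are at least $1/(100ST)$, one episode suffices with model-sized memory, and $S$ episodes suffice with Q-table-sized memory (Proposition 4). The hard games of Theorem 3 satisfy this condition.

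## 2 PROBLEM SETUP

Agents have states in $[S]$ and actions in $[A]$. They start at a known state $x_0$ and move according to a kernel $P=(P_t(\cdot\mid x,a))_{0\le t<T}$. Each distribution $P_t(\cdot\mid x,a)$ is a *row*. The only reward is $g(X_T)$, where $g\in[0,1]^S$. For a Markov policy $\pi$, write
$$J(P,g,\pi)=\mathbb E\,g(X_T),\qquad V^*(P,g)=\max_\pi J(P,g,\pi).\tag{1}$$
The *exploitability* of $\pi$ is $V^*-J$, and $\pi$ is *$\varepsilon$-Nash* if this is at most $\varepsilon$. Neither $P$ nor $g$ depends on the population, so our lower bounds apply to every class of MFGs containing these games, including the monotone ones.

An **$\varepsilon$-sketch** maps $P$ to $M$ bits using a random seed. For every $P$ and $g$, a decoder given the bits, the seed and $g$ must return $V^*(P,g)\pm\varepsilon$ with probability at least $2/3$. It need not be accurate for all rewards simultaneously.

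A **replay-free learner** knows $g$ and has $M$ bits of memory, a free clock and a free random seed. At the start of each of $p$ episodes it selects a Markov policy from its memory and seed, and $N$ agents follow that policy independently. At step $t$ it sees all $N$ labelled transitions and the exact kernel $P_t$, and then updates its memory arbitrarily. Computation within a step is unrestricted. Its output is a function of the final memory and the seed.

We call $(S,A,T)$ **$C$-admissible** if
$$S\ge C,\qquad A\ge2,\qquad T\ge S^C,\qquad \log_2(AT)\le S^{1/C}.\tag{2}$$
For example, $A=2$ and $T=\lceil S^C\rceil$ are admissible for all large $S$.

## 3 METHODOLOGY

We store a table $G$ in the kernel and encode a query $z$ in the terminal reward. The agent tries to prove that $G(z)=1$. States represent assertions about $z$, and the reward pays for a true final assertion. This view of a decision process comes from games against nature (Papadimitriou, 1985). Reducing assertions through random polynomial evaluations comes from interactive proofs (Lund et al., 1992; Goldwasser et al., 2008).

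### 3.1 BASE CONSTRUCTION: A WEAK LOOKUP

A row supported on about $B$ states can hold $B$ bits. The agent claims the value of the queried bit, and the transition draws a uniform position. If the bit stored there differs from the claim, the agent must assert that the query lies elsewhere. A false claim produces a false assertion with probability about $1/B$.

A constant gap therefore takes about $B$ trials. In a finite-horizon model, a trajectory uses each row at most once. Copying the row $B$ times brings the density back to one bit per row and gives a capacity of only about $SAT$.

### 3.2 THE AMPLIFIED LOOKUP

Three ingredients avoid this loss.

**Repetition with little redundancy.** We encode the table into $m$ parts with total size 32 times the original, for an arbitrarily large constant $m$. After the agent commits to a short message, a false claim about the table yields false claims about a quarter of the parts. Applying the encoding $w$ times gives $m^w$ parts at a storage cost of $32^w$. Indexing data by its bit pattern recalls Lupanov (1956), and the coordinatewise iteration follows the use of tensor codes by Meir (2013).

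**Fingerprints drawn after commitments.** Earlier assertions must survive later trials. We keep a random linear fingerprint of them and run each trial in a time slot reserved for that fingerprint. This would normally duplicate the data across slots. We instead generate the fingerprint's coefficients from the same random choices that select parts of the encoding. Different slots then hold different parts.

**Nesting.** A fingerprint that survives $B$ updates would need too many states. We use $D$ nested levels, with about $B^{1/D}$ repetitions at each.

**Theorem 1 (Capacity of Optimal Values).** *For every $\delta\in(0,1)$ there is $C$ such that, for all $C$-admissible $(S,A,T)$, there are $n\ge S^{2-\delta}AT$ rewards $g_1,\dots,g_n\in\{0,1\}^S$ with the following property. For every $G:[n]\to\{0,1\}$, some kernel $P^G$ satisfies*
$$V^*(P^G,g_z)=1\ \text{ if }G(z)=1,\qquad V^*(P^G,g_z)\le0.01\ \text{ if }G(z)=0.\tag{3}$$

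The construction is in Appendices B and C, and the proof is completed in Appendix D.

### 3.3 THEORETICAL ANALYSIS

**Sketch Level.** Theorem 1 limits every summary of the model, however it is computed.

**Theorem 2 (Sketching Lower Bound).** *For every $\delta\in(0,1)$ there is $C$ such that, for all $C$-admissible $(S,A,T)$, every $0.49$-sketch has $M\ge S^{2-\delta}AT$.*

**Streaming Level.** With several episodes, a learner could first find the relevant query and then store only its answer. Chaining lookups prevents this. Call a kernel *covered* if all its entries are at least $1/(100ST)$.

**Theorem 3 (Replay-Free Lower Bound).** *For every $\delta\in(0,1)$ there is $C$ such that the following holds for all $C$-admissible $(S,A,T)$, all $1\le p\le S^{1/11}$ and all $N\le2^{\sqrt T}$. Suppose a $p$-episode replay-free learner performs one of the following tasks with probability at least $2/3$ on every game with a covered kernel:*

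1. *output the time-$0$ action distribution of a $0.2$-Nash policy;*
2. *estimate within $0.2$ the exploitability of the policy that always plays action $1$.*

*Then*
$$M\ge S^{2-\delta}AT/p^{11}.\tag{4}$$

The proofs are in Appendices D and E. For comparison, Appendix F proves two upper bounds by standard arguments.

**Proposition 4 (Upper Bounds).**

*(a) For all $S,A,T$ and $\varepsilon\in(0,1)$, a summary of $O(SAT\varepsilon^{-2}\log S)$ bits gives $J(P,g,\pi)\pm\varepsilon$ with probability at least $3/4$, for each fixed $g$ and $\pi$.*

*(b) On covered kernels, for every $p$, a $p$-episode learner with $N=\mathrm{poly}(S,A,T)$ finds a $0.2$-Nash policy with probability at least $0.9$. It uses only the observed transitions and $O\big((S^2A\lceil T/p\rceil+ST)\log(SAT)\big)$ bits.*

**Remark 1 (The Price of Being Model-Free).** In the range of Theorem 3, a learner with at most $S^{1+\delta}AT$ bits needs at least $S^{(1-2\delta)/11}$ episodes. By Proposition 4(b), $S$ episodes suffice with $O(SAT\log(SAT))$ bits, and one suffices with $O(S^2AT\log(SAT))$ bits.

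**Remark 2 (Range of the Results).** Some lower bound on $T$ is necessary. By Hoeffding's inequality, $O(T^2\log(SAT))$ samples per row preserve the optimal value of a fixed reward to constant accuracy, which gives a small sketch when $T\ll\sqrt S$. Our constant $C$ is very large, so the theorems are asymptotic worst-case statements. We have not optimized $C$ or the exponent 11.

## 4 CONCLUSION

At polynomially long horizons, constant-accuracy optimal values can depend on nearly all the information in a time-dependent model. The memory savings available for replay-free evaluation therefore do not extend, in the worst case, to equilibrium computation from few episodes. Open questions include the shortest horizon at which this happens and the exact dependence on the number of episodes.

## A APPENDIX

### SUPPLEMENTARY MATERIAL ROADMAP

- Sec. B translates decision graphs into kernels, constructs the encoding and fixes the parameters.
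- Sec. C constructs and analyzes the amplified lookup.
- Sec. D proves Theorems 1 and 2.
- Sec. E proves Theorem 3.
- Sec. F proves Proposition 4.

## B ROUTINES, ENCODING AND PARAMETERS

### B.1 Compilation Lemma

**Explanation.** We describe the construction by graphs. Subgraphs that run at different times can share states, and one time step can offer order $SA$ choices.

**Formal construction.** A *routine* is a finite directed acyclic graph with designated entries and exits. Each non-exit node has a nonempty list of *options*, which are distributions on its out-neighbours. The agent picks an option, knowing the history, and the next node is drawn from it. Define
$$\mathrm{length}=S\cdot\#\{\text{nodes}\}+\frac{6\cdot\#\{\text{options}\}}{SA}.$$

*Width* is defined recursively. A routine with at most $W$ nodes has width at most $W$. A routine has width at most $W_0+W_1$ if it is assembled from at most $W_0$ *own nodes* and from subroutines of width at most $W_1$, subject to three conditions:

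- The entries and exits of the routine and of its subroutines are own nodes.
- The other nodes of a subroutine are private to it, and no two subroutines share an entry.
- The subroutines and the remaining non-exit own nodes can be listed so that every path meets them in that order, each at most once.

The *skeleton* consists of the graph, this decomposition and the number of options at each node.

**Lemma 1 (Compilation).** *A routine of width at most $S/2$ can be implemented by a kernel in at most its length many steps. Entries and exits receive distinct states, and optimal values from the entries are preserved for every payoff on the exits. Each subroutine runs in one time interval, in the listed order, during which the kernel depends only on the skeleton and that subroutine's options. The intervals and the assignment of states depend only on the skeleton.*

*Proof.* Give each own node a state, and recursively let the subroutines share a common pool of $W_1$ further states. Reserve $S_0=\lfloor S/2\rfloor$ other states as *selectors*. Process the non-exit nodes in the listed order, expanding subroutines recursively. All transitions not described below are self-loops.

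Consider a node with $b$ options. Its state first moves to selector 1. For the next $S_0-1$ steps, action 1 stays and the other actions advance to the next selector, so the agent can reach any selector. For $\lceil b/(S_0(A-1))\rceil$ further steps, action 1 waits and each other action executes an option. Assign these so that every option appears. In the last of these steps, action 1 also executes an option. Since $S_0(A-1)\ge SA/6$, the node takes at most $S+6b/(SA)$ steps.

An agent sent to a node waits in that node's state until its turn, which comes later. Two nodes share a state only if they are private to subroutines with disjoint intervals. The agent can occupy such a node only during the corresponding interval. It therefore has exactly the choices it has in the routine. □

### B.2 Encoding Lemma

**Explanation.** Split the data into short words. Each word is represented by a location $\kappa$, and that location stores an error-correcting encoding of the word's index. To misreport a word, the agent must name a location holding a different index.

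**Lemma 2 (Encoding).** *Let $m\ge64$ be a multiple of 16. There are a set $I$, an integer $K$ with $Km=32|I|$, and maps $\mathrm{ann}:I\times[K]\to\{0,1\}$ and $\mathrm{chk}:I\times[m]\to\{0,1\}$ with the following property. Every $F:I\to\{0,1\}$ has an encoding $\widehat F:[K]\times[m]\to\{0,1\}$ such that, for all $i\in I$:*

1. *some $\kappa$ satisfies $\mathrm{ann}(i,\kappa)=F(i)$ and $\widehat F(\kappa,e)=\mathrm{chk}(i,e)$ for all $e$;*
2. *if $\mathrm{ann}(i,\kappa)\ne F(i)$, then $\widehat F(\kappa,e)\ne\mathrm{chk}(i,e)$ for at least $m/4$ values of $e$.*

*Proof.* Put $L=2^{m/8}$, $K=2L$ and $I=[L]\times[m/16]$.

**Step 1: distinct locations.** Choose $\Delta:[L]\times[K]\to\{0,1\}^{m/16}$ uniformly at random. We want every $F$ to admit an injection $t\mapsto\kappa_t$ with $\Delta(t,\kappa_t)=F(t,\cdot)$.

By Hall's theorem, failure requires $r\ge1$ indices $t$, a word for each, and $r-1$ locations, such that none of these indices obtains its word at any other location. There are at most $(L\cdot\sqrt L\cdot K)^r$ such choices. Each occurs with probability at most $(1-L^{-1/2})^{rL}\le e^{-r\sqrt L}$. Since $\sqrt L\ge16$,
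$$\sum_{r\ge1}\big(2L^{5/2}e^{-\sqrt L}\big)^r<1.$$
Fix a $\Delta$ that works for every $F$.

**Step 2: encoding the indices.** By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most $2^me^{-m/8}$ points. As $L+1\le e^{m/8}$, greedy selection gives words $c_0,\dots,c_L\in\{0,1\}^m$ at pairwise distance at least $m/4$.

Set $\widehat F(\kappa_t,\cdot)=c_t$, and put $c_0$ at the unused locations. Define
$$\mathrm{ann}((t,b),\kappa)=\Delta(t,\kappa)_b,\qquad \mathrm{chk}((t,b),e)=c_t(e).$$
Property 1 holds with $\kappa=\kappa_t$. The hypothesis of property 2 forces $\kappa\ne\kappa_t$, so location $\kappa$ holds a codeword other than $c_t$. □

### B.3 Parameters

Fix $\delta\in(0,1)$ and $1\le p\le S^{1/11}$. Theorems 1 and 2 use $p=1$.

| Symbol | Definition |
|---|---|
| $D,\ m,\ k$ | $\lceil60/\delta\rceil,\quad 2^{20D^2},\quad p+1$ |
| $Q=m^s$ | the largest power of $m$ with $8Q^D\le S$ |
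| $\mathbb F$ | the field of size $Q$, identified as a set with $[m]^s$ |
| $B,\ R$ | $Q^D,\quad Q/m$ |
| $q$ | the least power of two that is at least $kQ^2$ |
| $w$ | $\sum_{\ell=1}^D((D+\ell)s-1)\le2D^2s$ |
| $Y$ | $I^w\times\mathbb F^{2D}$, with $I$ from Lemma 2 |

Set
$$n_*=\frac{BSAT}{4kQ^2q^8},\qquad H=\lfloor n_*/|Y|\rfloor,\qquad \mathcal Z=[H]\times Y,\qquad n=|\mathcal Z|.$$
A *query* is a point $z=(h,\omega,v)\in\mathcal Z$, where $\omega\in I^w$ and $v\in\mathbb F^{2D}$.

Hidden constants depend only on $D$ and $m$, and $C$ is chosen after them. We have $B=\Theta(S)$, $Q=\Theta(S^{1/D})$, $|Y|=S^{O(1)}$ and
$$32^w\le Q^{1/2},\qquad 4^w\le Q^{1/5}.\tag{B.1}$$
For large enough $C$, admissibility gives
$$q\le B^{1/8},\qquad \lceil\log_2n\rceil\le Q/200,\qquad n\ge n_*/2\ge S^{2-\delta/2}AT/p^9.\tag{B.2}$$
The first bound uses $q\le4S^{1/11+2/D}$ and $D\ge60$. The second uses $n\le S^2AT$ and $C\ge2D$. The third uses $n_*\ge|Y|$, which follows from $T\ge S^C$, together with $n_*=\Omega(S^{2-18/D}AT/p^9)$.

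## C THE AMPLIFIED LOOKUP

### C.1 Statements, Tags and Stamps

**Statements.** A *statement of depth $i$* is a pair $(G,\beta)$. Here $G:\mathcal Z\to\{0,1\}$ does not depend on $\omega_1,\dots,\omega_i$, and $\beta:I^w\to\{0,1,\bot\}$. The statement is *true at $z$* if $G(z)=\beta(\omega)$.

For $i<w$, let $F_z:I\to\{0,1\}$ be obtained by varying $\omega_{i+1}$ in $G(z)$. For $(\kappa,e)\in[K]\times[m]$, define a child statement of depth $i+1$ by
$$G_{\kappa,e}(z)=\widehat{F_z}(\kappa,e),\qquad
\beta_{\kappa,e}(\omega)=\begin{cases}\mathrm{chk}(\omega_{i+1},e)&\text{if }\mathrm{ann}(\omega_{i+1},\kappa)=\beta(\omega),\\ \bot&\text{otherwise.}\end{cases}$$
Lemma 2 gives two properties at each $z$.

- **(T)** If the statement is true, some $\kappa$ makes all $m$ children $(\kappa,e)$ true.
- **(F)** If it is false, every $\kappa$ makes at least $m/4$ of them false.

For (F), either $\mathrm{ann}(\omega_{i+1},\kappa)\ne\beta(\omega)$ and all children are false, or $\mathrm{ann}(\omega_{i+1},\kappa)=\beta(\omega)\ne G(z)$ and property 2 applies.

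The procedure below keeps a current statement and descends by two kinds of steps. In both, the agent first picks $\kappa$.

- A *loop step* runs its contents $m$ times, with the children $e=1,\dots,m$ in turn.
- A *coin step* draws $e$ uniformly and runs its contents once, with that child.

When a step closes, the parent statement becomes current again.

**Tags.** For $d\le2D$ and $j\in\mathbb F^{d-1}$, put
$$\lambda_j(v)=v_d+\sum_{i<d}j_iv_i,\qquad j(\theta)=(\theta,\theta^2,\dots,\theta^{d-1}).$$
A *$d$-tag* is a pair $(\theta,\tau)\in\mathbb F^2$, representing the equation $\lambda_{j(\theta)}(v)=\tau$.

To *$d$-tag* a nonempty set $E\subseteq\mathbb F^{2D}$, the agent picks $v'\in E$. Then $\theta$ is drawn uniformly and $\tau=\lambda_{j(\theta)}(v')$. If every point of $E$ differs from $v$ within the first $d$ coordinates, counting roots gives
$$\Pr(v\text{ satisfies the tag})\le2D/Q.\tag{C.1}$$

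**Stamps.** Represent the elements of $[H]$, and those of $Y$, by distinct polynomials over $\mathbb F_q$ with $0/1$ coefficients and degree below $\lceil\log_2n\rceil$. A *rectangle* is a product set $\Gamma_1\times\Gamma_2\subseteq[H]\times Y$. A *stamp* is either the empty rectangle or a tuple in $\mathbb F_q^4$ representing
$$\{(h,y):h(\theta_1)=\tau_1,\ y(\theta_2)=\tau_2\}.$$
There are $q^4+1$ stamps.

To *stamp* a nonempty rectangle $\Gamma$, the agent picks $h'\in\Gamma_1$, a uniform $\theta_1$ is drawn, and only $(\theta_1,h'(\theta_1))$ is retained. The same is then done for $y'\in\Gamma_2$. Stamping an empty rectangle returns the empty stamp. This takes at most $1+q^2$ non-exit nodes and $H+q^2|Y|$ options.

If $z\in\Gamma$, the agent can ensure that the stamp contains $z$. If $z\notin\Gamma$, one of its two components lies outside the corresponding factor. Counting roots and using (B.2), every strategy then has
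$$\Pr(z\in\text{stamp})\le\lceil\log_2n\rceil/q\le1/(200kQ).\tag{C.2}$$

### C.2 The Test Lemma

**Explanation.** Each call below keeps one linear equation about $v$. A wrong bit occasionally makes an equation false, and later updates rarely repair it. Misreports of $h$ and $\omega$ are handled by a rare audit.

**Formal construction.** For $0\le\ell\le D$, put $d=D+\ell$. The procedure $\mathrm{Amp}_\ell(\Lambda)$ takes an affine subspace $\Lambda\subseteq\mathbb F^{2D}$ that projects bijectively onto the first $d$ coordinates. It returns a $d$-tag, unless an audit ends the whole execution.

> **Algorithm 1: $\mathrm{Amp}_\ell(\Lambda)$ for $\ell\ge1$**
>
> 1. $d$-tag $\Lambda$, obtaining $(\theta,\tau)$.
> 2. Inside $s-1$ nested loop steps, run the following body, $R$ times in all.
>    - (a) Set $j=j(\theta)$ and $\sigma=\tau$. For $i=1,\dots,d-1$: the agent picks $u\in\mathbb F$; then $s$ coin steps are opened, whose outcomes form $j'\in\mathbb F$; then set $\sigma\leftarrow\sigma+(j'-j_i)u$ and $j_i\leftarrow j'$.
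>    - (b) Put $\Lambda'=\{v'\in\Lambda:\lambda_j(v')=\sigma\}$ and run $\mathrm{Amp}_{\ell-1}(\Lambda')$.
>    - (c) $d$-tag the set of points of $\Lambda'$ that satisfy the returned tag. The result is the new $(\theta,\tau)$. Close the coin steps opened in (a).
> 3. Return $(\theta,\tau)$.

The subspace $\Lambda'$ projects bijectively onto the first $d-1$ coordinates. Hence the recursive call is valid and the set in (c) is nonempty.

Level $\ell$ adds $(D+\ell)s-1$ to the depth of the statement. Starting from depth 0 at level $D$, level 0 is therefore reached at depth $w$. There the table of the current statement depends only on $(h,v)$, and $|\Lambda|=B$.

> **Algorithm 2: $\mathrm{Amp}_0(\Lambda)$, with current statement $(G',\beta)$**
>
> 1. The agent picks $(h',b)\in[H]\times\{0,1\}$. Draw $\xi$ uniformly from $\Lambda\cup\{\text{audit}\}$.
> 2. If $\xi\in\Lambda$, set $E=\Lambda\setminus\{\xi\}$ when $G'(h',\xi)\ne b$, and $E=\Lambda$ otherwise. $D$-tag $E$ and return the tag.
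> 3. On an audit, stamp $\{h'\}\times\{(\omega',v'):\beta(\omega')=b\}$ and end the whole execution with this stamp.

In the graph, the option $(h',b)$ leads directly to the node for $E$, or performs the first half of the audit stamp. Thus no node records $h'$.

Define $\mathrm{Test}(G)$ to be $\mathrm{Amp}_D(\mathbb F^{2D})$, started with the depth-0 statement $(G,\beta\equiv1)$. Its output is a stamp or a $2D$-tag. A tag represents the rectangle of queries whose component $v$ satisfies it. So there are at most $2q^4$ exits, each labelled by a rectangle.

**Lemma 3 (Test).** *The skeleton of $\mathrm{Test}(G)$ does not depend on $G$. It has width at most $2B$, $S^{O(1)}$ nodes, and at most $2\sqrt Q\,n/B+S^{O(1)}$ options. For every query $z$:*

1. *if $G(z)=1$, some strategy always outputs a rectangle containing $z$;*
2. *if $G(z)=0$, every strategy outputs a rectangle missing $z$ with probability at least $Q^{-1/2}$.*

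*Proof.* We first count resources and give the honest strategy. We then show that a false statement reaches level 0 often enough to cause a violation, and that the violation persists.

**Step 1: resources.** The *address* of a moment in the execution lists the pairs $(\kappa,e)$ of the open steps and the values $\sigma$ of the calls waiting in (b). Addresses form a tree of depth $w+D$. Use one subroutine for each address, whose subroutines are those of its children, in lexicographic order.

The address determines the current statement, the current subspace, the redrawn coordinates of $j$, and the equations of all waiting calls. At an inner address, an own node other than an audit exit therefore records only:

- a line number;
- a pair $(\kappa,e)$;
- at most three field elements, namely $(\theta,\sigma,u)$, or $\sigma$ and a tag.

Including audit exits, there are $O(Q^3+q^4)$ own nodes. A leaf address runs Algorithm 2 and has $B+O(Q^2+q^4)$ nodes. As $w=O(\log S)$, (B.2) bounds the width by
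$$B+(w+D+1)\,O(Q^3+q^4)\le2B.$$

The number of leaf addresses is
$$(Km)^wQ^D=32^w|Y|/B=S^{O(1)}.$$
Each has one node with $2H$ options. By (B.1), these nodes contribute at most $2\sqrt Q\,n/B$ options. Every other node has $S^{O(1)}$ options. The functions $\beta$ and the subspaces do not depend on $G$, which affects only the probabilities in the options $(h',b)$.

**Step 2: the honest strategy.** Suppose $G(z)=1$. The agent picks each $\kappa$ by (T), picks $u=v_i$ in (a), and uses the true components of $z$ in all tags and stamps. At level 0 it picks $(h',b)=(h,\beta(\omega))$.

An update in (a) changes $\sigma-\lambda_j(v)$ by
$$(j'-j_i)(u-v_i),\tag{C.3}$$
which is zero here. At level 0 the statement is true, so $G'(h,v)=b$ and $v$ is never removed from $\Lambda$. Thus $v$ satisfies every equation throughout, and the output contains $z$.

From now on, suppose $G(z)=0$ and fix any strategy. Call an execution of Algorithm 2 a *visit*, and call it *false* if its statement is false at $z$. There are at most $R^D$ visits. With $\alpha=1/(B+1)$,
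$$m^{-D}/2\le\alpha R^D\le m^{-D}\le1/4.\tag{C.4}$$

**Step 3: false visits are frequent.** Consider first the modified process in which $\xi$ is uniform on $\Lambda$, so that no audit occurs. The number $r_i$ of visits made under one statement of depth $i$ is then deterministic, with $r_w=1$ and $r_0=R^D$.

If a false statement of depth $i$ becomes current, the conditional expected number of false visits under it is at least $4^{i-w}r_i$. This follows by downward induction from (F):

- At a loop step, $r_i=mr_{i+1}$ and at least $m/4$ of the executed children are false.
- At a coin step, $r_i=r_{i+1}$ and the executed child is false with probability at least $1/4$.

A history ending at the start of visit number $i$ has real probability $(1-\alpha)^{i-1}\ge3/4$ times its modified probability. Hence, in the real process,
$$\mathbb E[\#\text{ false visits}]\ge\tfrac34\,4^{-w}R^D.\tag{C.5}$$

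**Step 4: alarms.** A visit raises an *alarm* in any of three cases:

- (i) $v\notin\Lambda$ at its start;
- (ii) $v\in\Lambda$ and it sets $E=\Lambda\setminus\{v\}$;
- (iii) it is audited with $(h',b)\ne(h,\beta(\omega))$.

Given the past, a false visit raises an alarm with probability at least $\alpha$. To see this, assume (i) fails. If $(h',b)\ne(h,\beta(\omega))$, an audit gives (iii). Otherwise $G'(h,v)\ne b$, and the outcome $\xi=v$ gives (ii).

Let $\rho$ be the probability of at least one alarm. Summing over the position of the first alarm,
$$\rho\ge\alpha\sum_i\Pr(\text{visit }i\text{ occurs, is false, and follows no alarm})\ge\alpha\big(\mathbb E[\#\text{ false visits}]-R^D\rho\big).$$
By (C.4) and (C.5),
$$\rho\ge\tfrac3{10}\,m^{-D}4^{-w}.\tag{C.6}$$

**Step 5: persistence.** Condition on the history up to the first alarm. We show that the output misses $z$ with probability at least $1/2$. In case (iii), this follows from (C.2).

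Say that a call *holds* the equation $\lambda_j=\sigma$ during a body, and holds its tag between bodies. In case (i), $\Lambda$ is cut out by the equations of the waiting calls, so $v$ violates one of them. In case (ii), every point of $E$ differs from $v$ within the first $D$ coordinates. By (C.1), the returned tag is then violated except with probability $2D/Q$.

Follow this violated equation until its call returns, then through the parent call, and so on. Two kinds of operation can change it.

- In an update in (a), $j'$ is uniform given $u$ and the earlier history, whatever the choices of $\kappa$. By (C.3), a nonzero error becomes zero with probability at most $1/Q$.
- In (c), if the held equation or the returned tag is violated, every point of the tagged set differs from $v$ within the first $d$ coordinates. By (C.1), the new tag is violated except with probability $2D/Q$.

We follow one call per level, and each has at most $2DR$ such operations. The violation is therefore lost with probability at most
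$$(2D^2R+1)\cdot2D/Q\le6D^3/m\le1/4.$$
An audit interrupts with probability at most $\alpha R^D\le1/4$. If neither event happens, $v$ violates the final tag.

By (C.6) and (B.1), the output misses $z$ with probability at least $\frac3{20}m^{-D}Q^{-1/5}$. This is at least $Q^{-1/2}$ for large $C$. □

### C.3 The Lookup Lemma

**Explanation.** The gap has grown from $1/B=Q^{-D}$ to $Q^{-1/2}$. Ordinary repetition is now affordable.

**Formal construction.** The routine $\mathrm{Lookup}(G)$ starts with the rectangle $c_0=\mathcal Z$. For $i=1,\dots,Q$, it runs a copy of $\mathrm{Test}(G)$ reserved for the pair $(i,c_{i-1})$ and obtains a rectangle $\Gamma_i$. It then stamps $\Gamma_i\cap c_{i-1}$ to obtain $c_i$. Its output is $c_Q$.

**Lemma 4 (Lookup).** *The skeleton of $\mathrm{Lookup}(G)$ does not depend on $G$. Its width is at most $3B$, and its length is at most*
$$S^{O(1)}+\frac{Q^2q^4n}{BSA}\le\frac{T}{3kq^4}.\tag{C.7}$$
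*If $G(z)=1$, some strategy always outputs a stamp containing $z$. If $G(z)=0$, every strategy does so with probability at most $1/(100k)$.*

*Proof.* Take the pairs $(i,c)$ as own nodes, with one subroutine for each test and the stamping that follows it. The width is at most $O(Qq^4)+O(q^6)+2B\le3B$.

There are at most $2Qq^4$ subroutines. Since $H\le n/B^2$, each has at most
$$2\sqrt Q\,n/B+2q^4H+S^{O(1)}\le3\sqrt Q\,n/B+S^{O(1)}$$
options. This gives the first expression in (C.7). Its second term is at most $T/(4kq^4)$ because $n\le n_*$. The term $S^{O(1)}$ is absorbed because $T\ge S^C$.

If $G(z)=1$, the honest strategy keeps $z$ in every rectangle. Suppose $G(z)=0$ and $z\in c_Q$. Then either every $\Gamma_i$ contains $z$, or some stamping turned a rectangle missing $z$ into a stamp containing it. By Lemma 3 and (C.2), the probability is at most
$$(1-Q^{-1/2})^Q+\frac{Q}{200kQ}\le e^{-\sqrt Q}+\frac1{200k}\le\frac1{100k}.\qquad\square$$

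## D CAPACITY AND SKETCHING: THEOREMS 1 AND 2

*Proof of Theorem 1.* Take $p=1$ and identify $\mathcal Z$ with $[n]$. By (B.2), $n\ge S^{2-\delta/2}AT$.

Since $3B\le S/2$, Lemmas 1 and 4 compile $\mathrm{Lookup}(G)$ into at most $T$ steps. Let $x_0$ be the state of its entry, and pad with identity steps to obtain $P^G$. Let $g_z$ be the indicator of the exit states whose stamps contain $z$. This reward depends only on the skeleton and $z$, and Lemma 4 gives (3). □

*Proof of Theorem 2.* We use the standard argument for the index problem (Kremer et al., 1999). Take $G$ uniformly at random and sketch $P^G$. Comparing the estimate for $g_z$ with $0.505$ recovers $G(z)$ with probability at least $2/3$.

The bits $G(z)$ are independent. With $h_2$ denoting binary entropy, Fano's inequality gives
$$M\ge\sum_z\mathsf I(G(z);\text{sketch}\mid\text{seed})\ge(1-h_2(1/3))\,n\ge0.08\,n.$$
For large $C$, this is at least $S^{2-\delta}AT$. □

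## E REPLAY-FREE LEARNERS: THEOREM 3

### E.1 Pointer-Chasing Lemma

**Explanation.** A chain of functions must be evaluated in the reverse of the order in which their owners speak. Bounds of this kind go back to Nisan & Wigderson (1993), and Guha & McGregor (2008) treat the streaming setting. We prove the form we need. Following Yehudayoff (2020), we track a measure of non-uniformity that accumulates additively.

**Formal construction.** Let $f_1:\mathcal Z\to\{0,1\}$ and $f_2,\dots,f_k:\mathcal Z\to\mathcal Z$ be independent and uniform, with $k=p+1$. Fix $z_k\in\mathcal Z$ and put $z_{i-1}=f_i(z_i)$. Player $i$ knows $f_i$. In each of $p$ rounds, players $1,\dots,k$ write $M'$ bits each, in that order, on a common board. Public and private coins are allowed.

**Lemma 5 (Pointer Chasing).** *If the board and the public coins predict $z_0$ with probability at least $2/3$, then $M'\ge n/(100p^2)$.*

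*Proof.* Fix all coins so as to preserve the success probability. In round $r$, put $i=k-r+1$ and reveal $z_{i-1}$ for free just before player $i$ speaks. Let $\Pi_r$ be the public record just before this revelation. It already contains $z_i$.

**Step 1: conditional laws.** Each item in the record is a function of the earlier items and one input $f_j$. So the inputs are independent given any initial part of the record, and each item changes only the conditional law of its own input.

Let $\nu_r$ be the law of $z_{i-1}$ given $\Pi_r$. Let $\mu_r^z$ be the law of $f_{i-1}(z)$ given $\Pi_r$. For $r<p$, no item between $\Pi_r$ and $\Pi_{r+1}$ involves $f_{i-1}$. Therefore
$$\nu_{r+1}=\mu_r^{z_{i-1}}.\tag{E.1}$$
Likewise, the law of $z_0$ given the final record is $\mu_p^{z_1}$.

The only items of $\Pi_r$ involving $f_{i-1}$ are at most $p$ messages. Hence $\mathsf I(f_{i-1};\Pi_r)\le pM'$. The values of $f_{i-1}$ are independent, so, measuring in bits,
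$$\mathbb E\sum_z\mathrm{KL}(\mu_r^z\,\|\,\mathrm{uniform})\le pM'.\tag{E.2}$$

**Step 2: excess mass.** For a law $\nu$ on $\mathcal Z$, define
$$\mathrm{ex}(\nu)=\sum_z(\nu(z)-2/n)_+\in[0,1].$$
The inequality $t\ln t-t+1\ge(\ln2)(t-2)_+$ shows that $\mathrm{ex}(\nu)\le\mathrm{KL}(\nu\,\|\,\mathrm{uniform})$. Also, for every $\phi:\mathcal Z\to[0,1]$,
$$\sum_z\nu(z)\phi(z)\le\mathrm{ex}(\nu)+\frac2n\sum_z\phi(z).\tag{E.3}$$
Apply this to $\nu_r$ with $\phi(z)=\mathrm{ex}(\mu_r^z)$. By (E.1) and (E.2),
$$\mathbb E\,\mathrm{ex}(\nu_{r+1})\le\mathbb E\,\mathrm{ex}(\nu_r)+2pM'/n.$$
The law $\nu_1$ is uniform. With $\chi=p^2M'/n$, it follows that $\mathbb E\,\mathrm{ex}(\nu_p)\le2\chi$.

**Step 3: the last bit.** Let $\phi(z)$ be the total variation distance of $\mu_p^z$ from a fair bit. The success probability is at most $\frac12+\mathbb E\sum_z\nu_p(z)\phi(z)$. By (E.2), (E.3), and the inequalities of Pinsker and Jensen, this is at most
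$$\tfrac12+2\chi+\sqrt{2\chi}.$$
This is below $2/3$ when $\chi\le1/100$. □

### E.2 Proof of Theorem 3

We place the function $f_i$ in the $i$-th time interval of a game and simulate the learner on the board.

**Step 1: the chain.** Layer 1 is $\mathrm{Lookup}(f_1)$. For $i\ge2$, layer $i$ starts from a stamp $c$ output by layer $i-1$ and runs a lookup for the table
$$G_{i,c}(z)=\mathbf 1\{f_i(z)\in c\}.$$
The lookups of one layer share their exits. The terminal reward is 1 at the final stamps containing $z_k$ and 0 at the others. It does not depend on the functions.

The chain has width at most $1+k(q^4+1)+3B\le S/2-2$. By (C.7), its length is at most $2T/3$. Compile it by Lemma 1, listing the lookups by layer. Layer $i$ then occupies a fixed time interval, in which the kernel depends only on $f_i$.

We have $G_{i,c}(z_i)=1$ exactly when $z_{i-1}\in c$. If $z_0=1$, the agent can therefore keep $z_i$ in the stamp of layer $i$ for every $i$, and the value is 1. If $z_0=0$, a reward requires some lookup to output a stamp containing $z_i$ although its table vanishes at $z_i$. By Lemma 4, the value is then at most $0.01$.

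**Step 2: the game.** Add an initial step, using the two spare states. At $x_0$, action 1 *quits* to an absorbing state with terminal reward $1/2$, and every other action *enters* the chain. All remaining states have reward 0. Pad to horizon $T$.

Finally, mix every row with the uniform distribution, with weight $1/(100T)$. The kernel is now covered, and the return of every policy changes by at most $0.01$. Consequently:

- If $z_0=1$, then $V^*\ge0.99$, while quitting yields at most $0.51$.
- If $z_0=0$, then $V^*\le0.51$, quitting yields at least $0.49$, and entering yields at most $0.02$.

A policy that makes the wrong initial choice with probability at least $1/2$ has exploitability at least $0.235$. So task 1 determines $z_0$. The policy that always plays action 1 has exploitability at least $0.48$ in the first case and at most $0.02$ in the second. So task 2 also determines $z_0$.

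**Step 3: simulation.** One episode becomes one round, and player $i$ runs the learner during layer $i$. Player 1 also handles the initial step, and player $k$ handles the padding. The seed is public, and each player writes the resulting memory on the board. In particular, the policy of each episode is public.

We must also keep the labelled states of the $N$ agents public at the boundaries between intervals. Suppose they are public at the start of player $i$'s interval. The player proceeds as follows.

1. It privately samples and writes the $S^2$ counts of agents that start the interval in state $x$ and end it in state $x'$.
2. Given these counts, all consistent assignments of end states to agents are equally likely, whatever the kernel. Fresh public coins select one.
3. It privately samples each agent's path and actions conditional on the endpoints, and feeds them to the learner.

This reproduces the law of the observations exactly. Each message has
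$$M'=M+S^2\lceil\log_2(N+1)\rceil\le M+2S^2\sqrt T$$
bits. Lemma 5 and (B.2) now give
$$M\ge\frac{S^{2-\delta/2}AT}{100\,p^{11}}-2S^2\sqrt T.$$
Since $p^{11}\le S$ and $T\ge S^C$, this implies (4) for large $C$. □

## F UPPER BOUNDS: PROPOSITION 4

*Proof of (a).* This is the usual total-variance calculation for the plug-in estimator (Azar et al., 2013; Yin & Wang, 2020). Store $b=\lceil\varepsilon^{-2}\rceil$ independent samples from each row, and let $\widehat P$ be the empirical kernel. Let $u_t$ and $\widehat u_t$ be the state-action laws of $\pi$ under $P$ and $\widehat P$. Let $V_t$ be its value function under $P$. Telescoping gives
$$J(\widehat P,g,\pi)-J(P,g,\pi)=\sum_{t,x,a}\widehat u_t(x,a)\,\big[(\widehat P_t-P_t)V_{t+1}\big](x,a).$$
The law $\widehat u_t$ depends only on rows before time $t$, so the summands are centered and uncorrelated. Moreover, $\mathbb E\,\widehat u_t(x,a)^2\le\mathbb E\,\widehat u_t(x,a)=u_t(x,a)$. The mean squared error is thus at most
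$$\frac1b\sum_{t,x,a}u_t(x,a)\operatorname{Var}_{P_t(\cdot\mid x,a)}(V_{t+1})\le\frac{\operatorname{Var}g(X_T)}b\le\frac{\varepsilon^2}4.$$
Chebyshev's inequality completes the proof. □

*Proof of (b).* Let the population choose actions uniformly. Every row at a time $t\ge1$, and every row of $x_0$ at time 0, is visited with probability at least $1/(100SAT)$. By Chernoff and union bounds, polynomially many agents make all the empirical rows used below accurate to $0.01/T$ in $\ell_1$, with probability at least $0.9$.

Divide time into at most $p$ blocks of at most $\lceil T/p\rceil$ steps. In episode $r$, store the transition counts of the $r$-th block from the end. Then perform backward induction across that block, rounding values to accuracy $0.01/T$. Keep the greedy actions and the value vector at the start of the block, and discard the counts. This uses the stated memory.

Each backup has error at most $0.02/T$. Hence both $V^*$ and the return of the greedy policy are within $0.02$ of the computed initial value, and the policy is $0.04$-Nash. □
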